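# On the Comparison of Cyclic Coordinate Descent Methods: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic coordinate descent is a standard method for $\ell_1$ regularized smooth convex problems. Saha and Tewari showed that, under an isotonicity assumption and from a suitable starting point, exact coordinate minimization is at least as accurate after every sweep as coordinatewise gradient steps, which are in turn at least as accurate as gradient descent. All three methods therefore share the $O(1/k)$ guarantee of gradient descent. We give a short proof of this theorem, with the same constant. The proof views exact minimization as the implicit form of a coordinatewise gradient step *with the same step size*. One lemma about one isotone operator then handles both coordinate methods.

## 1 Introduction

Many estimators in machine learning are computed by minimizing a smooth convex loss plus a penalty that encourages sparsity. The basic problem of this kind is

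$$
\min_{x\in\mathbb R^d}\ F(x):=f(x)+\lambda\|x\|_1,\qquad \lambda\ge 0. \tag{1}
$$

A popular way to solve it is to sweep through the coordinates and improve them one at a time (Friedman et al., 2007). Each coordinate can be updated by a gradient step, giving Cyclic Coordinate Descent (CCD), or by exact minimization, giving Cyclic Coordinate Minimization (CCM).

Saha and Tewari (2010, 2013) compared these methods with Gradient Descent (GD). They assumed that the gradient step preserves the componentwise order and that the common starting point is a super- or subsolution. Their main theorem says that the objective values of CCM, CCD and GD are then ordered at every iteration, with CCM the lowest.

Their 2010 proof uses eight lemmas and two comparison theorems. Much of its length comes from writing an exact minimization as a gradient step whose step size is the reciprocal of a secant slope. This step size changes with every update. One must therefore establish the representation, bound the slope, and prove that shrinkage depends monotonically on the step size.

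We avoid all three tasks. Let $T$ be the GD operator, and suppose that updating coordinate $j$ takes $u$ to $v$. Then

$$
v_j=[Tu]_j\quad\text{for CCD},\qquad\qquad v_j=[Tv]_j\quad\text{for CCM}.
$$

Since $T$ preserves order, the two updates can be compared as soon as we know that $v\le u$. For CCM this holds because a supersolution has a nonnegative subgradient, so nothing is gained by moving up from it. The same subgradient turns inequalities between iterates into inequalities between objective values. The resulting proof consists of two short lemmas and an induction.

**Related Work.** The theorem, its setting, and the plan of comparing iterates before comparing values are due to Saha and Tewari (2010). Two of our ingredients also appear there in narrower roles. They use the equation $v_j=[Tv]_j$ for CCM updates that do not move, and in their final step they construct a nonnegative subgradient by a case analysis. Our contribution is to characterize supersolutions at the outset by one explicit subgradient, and to use this to treat every CCM update through that equation. The recent adaptation to Huber regression by Kim, Loh and Basu (2025) follows the original route, including the update-dependent slope.

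The comparison of CCD with GD is the classical comparison of Gauss–Seidel and Jacobi iterations for monotone maps; see Rheinboldt (1970), Bertsekas and Tsitsiklis (1989) and Tsitsiklis (1989). We claim no novelty for that step, nor for the rate of GD, which we take from Beck and Teboulle (2009). Gradient sign conditions also serve as invariants for M-matrix quadratics in Martínez-Rubio, Wirth and Pokutta (2023). Rates for cyclic methods without isotonicity were obtained by Beck and Tetruashvili (2013) and Sun and Hong (2015), among others. Their constants depend on the dimension in general, and they do not order the three methods.

**Outline.** Section 2 fixes notation and Section 3 describes the algorithms. Section 4 states the assumptions and compares the iterates. Section 5 deduces the main theorem, and Section 6 concludes. For completeness, the appendices reprove the standard rate of GD and check that the CCM iterates exist.

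## 2 Preliminaries and Notation

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $\nabla f$ is Lipschitz with constant $L>0$ in the Euclidean norm $\|\cdot\|$. Vectors are compared componentwise. A map $A:\mathbb R^d\to\mathbb R^d$ is *isotone* if $u\le w$ implies $Au\le Aw$.

We write $\operatorname{sgn}(a)$ for the subdifferential of $|\cdot|$ at $a$. It equals $\{1\}$ for $a>0$, $\{-1\}$ for $a<0$, and $[-1,1]$ for $a=0$. Its largest element is denoted by $s(a)$.

For $t\ge0$, the *shrinkage* function is

$$
S_t(b):=\max(b-t,0)+\min(b+t,0),
$$

and it acts on vectors componentwise. It is odd and nondecreasing. It sends $[-t,t]$ to $0$ and moves every other point a distance $t$ towards $0$, so

$$
S_t(b)=a\iff b\in a+t\operatorname{sgn}(a). \tag{2}
$$

The largest point sent to $a$ is thus $a+t\,s(a)$. Because $S_t$ is nondecreasing,

$$
S_t(b)\le a\iff b\le a+t\,s(a). \tag{3}
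$$

## 3 Algorithms

The three methods are built from the following maps, where $j\in\{1,\dots,d\}$ and $e_j$ is the $j$th unit vector.

- $Tu:=S_{\lambda/L}\big(u-\nabla f(u)/L\big)$.
- $C_ju$ is $u$ with its $j$th coordinate replaced by $[Tu]_j$.
- $M_ju$ is a minimizer of $F$ on the line $u+\mathbb Re_j$.

Their iterates are

$$
\begin{aligned}
\text{GD:}\quad & x^{(k+1)}=Tx^{(k)},\\
\text{CCD:}\quad & y^{(k+1)}=C_d\cdots C_1\,y^{(k)},\\
\text{CCM:}\quad & z^{(k+1)}=M_d\cdots M_1\,z^{(k)}.
\end{aligned}
$$

The *inner iterates* are $y^{(k,j)}:=C_j\cdots C_1y^{(k)}$ and $z^{(k,j)}:=M_j\cdots M_1z^{(k)}$, with $y^{(k,0)}=y^{(k)}$ and $z^{(k,0)}=z^{(k)}$.

The guarantee for GD is standard. A proof is included in Appendix A.

**Theorem 1** (Beck and Teboulle, 2009, Theorem 3.1). *If $x^\star$ minimizes $F$ and $k\ge1$, then*

$$
F(x^{(k)})\le F(x^\star)+\frac{L\|x^\star-x^{(0)}\|^2}{2k}.
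$$

## 4 Analysis

The first assumption is the isotonicity hypothesis of Saha and Tewari.

**Assumption 1.** *The map $u\mapsto u-\nabla f(u)/L$ is isotone.*

Since shrinkage is nondecreasing, $T$ is then isotone, and so is every $C_j$. The second assumption says that CCM is well defined and leaves an optimal coordinate alone.

**Assumption 2.** *The minimum defining $M_ju$ is attained, and $M_ju=u$ whenever $u$ itself attains it.*

Saha and Tewari assume instead that $f$ is strictly convex along every coordinate line. This makes the minimizer on each line unique, and it exists whenever (1) has a solution (Appendix B). Assumption 2 therefore covers their setting.

**Definition.** A point $u$ is a *supersolution* if $u\ge S_\lambda(u-\nabla f(u))$, and a *subsolution* if $u\le S_\lambda(u-\nabla f(u))$.

We work with supersolutions in this section. Subsolutions are handled by a reflection in Section 5.

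### 4.1 Supersolutions

**Lemma 2.** *A point $u$ is a supersolution if and only if $Tu\le u$. In that case, $F(u)\le F(w)$ for every $w\ge u$.*

**Proof.** Define a subgradient $g$ of $F$ at $u$ by $g_i:=[\nabla f(u)]_i+\lambda s(u_i)$. For any $\tau>0$, applying (3) in each coordinate gives

$$
S_{\lambda/\tau}\big(u-\nabla f(u)/\tau\big)\le u\iff g\ge0 .
$$

The choices $\tau=1$ and $\tau=L$ prove the first claim. If $g\ge0$ and $w\ge u$, then $F(w)\ge F(u)+\langle g,w-u\rangle\ge F(u)$. ∎

### 4.2 Coordinate Updates (CCD and CCM)

**Lemma 3.** *If $u$ is a supersolution, then $M_ju\le C_ju\le u$, and both $C_ju$ and $M_ju$ are supersolutions.*

**Proof.** Lemma 2 gives $Tu\le u$, and hence $C_ju\le u$.

Put $m=M_ju$. If $m_j>u_j$, then $m\ge u$, so $F(u)\le F(m)$ by Lemma 2. Assumption 2 would then force $m=u$, a contradiction. Thus $m\le u$.

Optimality of $m$ on its line means that $-[\nabla f(m)]_j\in\lambda\operatorname{sgn}(m_j)$. By (2), this says $m_j=[Tm]_j$. Since $C_j$ is isotone,

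$$
m=C_jm\le C_ju .
$$

Finally, let $v$ be either $C_ju$ or $m$. From $v\le u$ we get $Tv\le Tu\le u$. For $i\ne j$, this gives $[Tv]_i\le u_i=v_i$. Also, $v_j$ equals $[Tu]_j$ or $[Tv]_j$, so $[Tv]_j\le v_j$. Hence $Tv\le v$, and $v$ is a supersolution by Lemma 2. ∎

### 4.3 Comparison: GD vs. CCD vs. CCM

**Theorem 4.** *Suppose $x^{(0)}=y^{(0)}=z^{(0)}$ is a supersolution. Then, for every $k\ge0$, the points $y^{(k)}$ and $z^{(k)}$ are supersolutions and*

$$
z^{(k)}\le y^{(k)}\le x^{(k)} .
$$

**Proof.** By Lemma 3, all inner iterates of CCD and CCM are supersolutions, and no update increases a coordinate.

If $z$ is a supersolution and $z\le y$, then $M_jz\le C_jz\le C_jy$. Each update therefore keeps the CCM iterate below the CCD iterate, which proves $z^{(k)}\le y^{(k)}$.

For the other inequality, assume inductively that $y^{(k)}\le x^{(k)}$. Then $y^{(k,j-1)}\le y^{(k)}\le x^{(k)}$ for every $j$, so

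$$
y^{(k+1)}_j=[Ty^{(k,j-1)}]_j\le[Tx^{(k)}]_j=x^{(k+1)}_j . \qquad ∎
$$

## 5 Convergence Rates

We can now prove the main theorem of Saha and Tewari (2010).

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let GD, CCD and CCM start at a common point $x^{(0)}=y^{(0)}=z^{(0)}$ that is a supersolution or a subsolution. Then, for every minimizer $x^\star$ of (1) and every $k\ge1$,*

$$
F(z^{(k)})\le F(y^{(k)})\le F(x^{(k)})\le F(x^\star)+\frac{L\|x^\star-x^{(0)}\|^2}{2k}.
$$

**Proof.** The last inequality is Theorem 1. If the starting point is a supersolution, Theorem 4 lets us apply Lemma 2 to the pairs $z^{(k)}\le y^{(k)}$ and $y^{(k)}\le x^{(k)}$. This gives the first two inequalities.

If the starting point is a subsolution, replace $f$ by $\tilde f(u):=f(-u)$ and $M_j$ by $u\mapsto-M_j(-u)$. The function $\tilde f$ is convex with an $L$-Lipschitz gradient, and Assumption 2 is preserved. So is Assumption 1, because

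$$
u-\nabla\tilde f(u)/L=-\big((-u)-\nabla f(-u)/L\big).
$$

Shrinkage is odd and $\|\cdot\|_1$ is even. Hence $-x^{(0)}$ is a supersolution of the reflected problem, and the three methods started there produce $-x^{(k)}$, $-y^{(k)}$ and $-z^{(k)}$. The objective values are unchanged, so the supersolution case applies. ∎

## 6 Conclusion

The comparison of the three methods rests on two facts. Supersolutions have a nonnegative subgradient, and CCD and CCM are the explicit and implicit coordinate updates of the same isotone operator. No estimate of curvature along a coordinate is needed, which is why strict convexity can be replaced by a rule for breaking ties.

The proof also allows the order of the coordinates to change between sweeps, provided that CCD and CCM use the same order. Isotonicity and the condition on the starting point remain essential to the argument, as they were to the original one.

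## Appendix

### A Proof of Theorem 1

This is the usual argument. A convex function with an $L$-Lipschitz gradient satisfies

$$
0\le f(w)-f(u)-\langle\nabla f(u),w-u\rangle\le\tfrac L2\|w-u\|^2 \tag{4}
$$

for all $u,w$ (Nesterov, 2004, Theorem 2.1.5). Fix $u$ and put

$$
Q(w):=f(u)+\langle\nabla f(u),w-u\rangle+\tfrac L2\|w-u\|^2+\lambda\|w\|_1 .
$$

The function $Q$ is $L$-strongly convex, and (2) shows that $0\in\partial Q(Tu)$. Combining this with (4), we get for every $w$

$$
F(Tu)\le Q(Tu)\le Q(w)-\tfrac L2\|w-Tu\|^2\le F(w)+\tfrac L2\|w-u\|^2-\tfrac L2\|w-Tu\|^2 .
$$

Taking $w=u$ shows that $F(x^{(k)})$ is nonincreasing in $k$. Taking $w=x^\star$ and summing over $u=x^{(0)},\dots,x^{(k-1)}$ then gives

$$
k\big(F(x^{(k)})-F(x^\star)\big)\le\sum_{i=1}^k\big(F(x^{(i)})-F(x^\star)\big)\le\tfrac L2\|x^\star-x^{(0)}\|^2 . \qquad ∎
$$

### B Existence of the CCM Iterates

Let $f$ be strictly convex along coordinate lines, and let $x^\star$ minimize $F$. Suppose $F$ has no minimizer on $u+\mathbb Re_j$. Then its sublevel set through $u$ on that line is unbounded, so for some $e\in\{e_j,-e_j\}$ we have $F(u+te)\le F(u)$ for all $t\ge0$. For $t\ge1$, convexity gives

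$$
F\big((1-\tfrac1t)x^\star+\tfrac1t(u+te)\big)\le(1-\tfrac1t)F(x^\star)+\tfrac1tF(u).
$$

Letting $t\to\infty$ yields $F(x^\star+e)\le F(x^\star)$. Thus $F$ has two minimizers on one coordinate line, contradicting strict convexity. ∎
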